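# An elementary convergence proof for the Facchinei–Jiang–Qi smoothing method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Facchinei, Jiang and Qi applies to mathematical programs with equilibrium constraints (MPEC) whose lower level is a strongly monotone variational inequality. Its convergence theory is given a short, self-contained proof under the original assumptions, which include compact feasible sets and linear independence of the active lower-level gradients. A single concavity inequality shows that the smoothed problems are feasible, uniformly bounded and close to the MPEC. No implicit function theorem and no result on continuation methods is used. It follows that the iterates are bounded, that limit points of global solutions are global solutions, and that limit points of exact or approximate stationary points are strong C-stationary.

**Key words.** equilibrium constraints – smoothing – strong monotonicity – Slater condition – global convergence

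## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), some variables must solve a variational inequality parametrized by the others; see [13]. Facchinei, Jiang and Qi [4] treat the strongly monotone case by writing the lower-level KKT conditions as nonsmooth equations and smoothing them. Under Assumptions A1–A5 below, they prove that global solutions, stationary points and approximate stationary points of the smoothed problems stay bounded and accumulate only at the corresponding points of the MPEC [4, Theorems 3–5].

Their proof imports three results of Kanzow and Jiang [11]: two on nonsingularity and one on solvability of the smoothed equations. It then establishes Clarke regularity, compares full and partial generalized Jacobians, and applies the implicit function theorem for Lipschitz maps. Boundedness and convergence are deduced from the resulting continuous solution map.

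Later work on smoothing and relaxation methods [5,7,12,15,17] obtains stationarity for general complementarity constraints. Those theorems start from a convergent sequence and a constraint qualification at its limit, so they do not supply the existence and boundedness assertions of [4]. Chen, Zhang and Zhang [2] give a short analysis of a different smoothing, for which a contraction property and Jacobian consistency are hypotheses. Closest to our approach are the barrier methods for bilevel programs [8,9,16]. There the smoothed lower-level solution minimizes a barrier function, which is not available when the lower-level map is not a gradient.

In this paper we prove the three theorems of [4] with unchanged assumptions and conclusions. We never construct a smoothed solution map. Instead we write the tangent inequality for the concave constraints, keeping the KKT residual as a term, and use it three times. It bounds the lower-level multipliers. It bounds the distance to the true lower-level solution. Finally, it shows that the residual blows up at the boundary, so that solving the smoothed equations reduces to minimizing the norm of the residual. The stationarity results then need only the invertibility of one explicit matrix.

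The individual devices are known. Bounding multipliers with a Slater point is classical, as is the duality gap estimate on the central path [1, Chapter 11]. For bilevel programs, estimates like those in Proposition 1(a) and (b) appear in [9] and [16], respectively. Finding a zero by minimizing a coercive residual with nonsingular Jacobian is also an old argument; see [6,14]. Lemma 2 is the nonsingularity property of [11], proved by the usual quadratic form computation, and our passage to the limit follows that of [4]. Our contribution is to show that these devices replace all the machinery listed above.

Section 2 states the problem and the assumptions. Section 3 contains the basic inequality and its consequences. Optimality conditions are treated in Section 4, and the convergence theorems in Section 5. Section 6 has some closing comments.

## 2. Problem formulation and preliminaries

Let $f:\mathbb R^{n+m}\to\mathbb R$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ be $C^1$. Let $g:\mathbb R^{n+m}\to\mathbb R^l$ be $C^2$, with each $g_i(x,\cdot)$ concave. Put
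$$C(x):=\{y: g(x,y)\ge0\},\qquad \mathcal S(x):=\{y\in C(x): F(x,y)^T(v-y)\ge0\ \text{ for all } v\in C(x)\}.$$
The MPEC is
$$\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\mathcal S(x). \tag{1}$$
The gradient of a vector function is the matrix whose columns are the gradients of its components. The assumptions of [4], in force throughout, are the following.

- **A1** There is an open set $A\supseteq X$ such that $C(x)\neq\emptyset$ for $x\in A$.
- **A2** There is a bounded open set $B$ containing $C(x)$ for every $x\in A$.
- **A3** For some $\alpha>0$, $d^T\nabla_yF(x,y)d\ge\alpha\|d\|^2$ for all $(x,y)\in A\times B$ and all $d$.
- **A4** The set $X\subseteq\mathbb R^n$ is compact and nonempty.
- **A5** If $x\in X$ and $y\in\mathcal S(x)$, the vectors $\nabla_yg_i(x,y)$ with $g_i(x,y)=0$ are linearly independent.

For $x\in X$ the set $C(x)$ is compact and convex. Integrating A3 along segments gives
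$$(F(x,y)-F(x,v))^T(y-v)\ge\alpha\|y-v\|^2\qquad(y,v\in C(x)). \tag{2}$$
Since $F(x,\cdot)$ is also Lipschitz on $C(x)$, the map $y\mapsto\operatorname{Proj}_{C(x)}(y-\tau F(x,y))$ is a contraction of $C(x)$ for small $\tau>0$. Its fixed points form $\mathcal S(x)$, which therefore consists of one point $\bar y(x)$.

Define
$$L(x,y,\lambda):=F(x,y)-\nabla_yg(x,y)\lambda,\qquad Q:=\nabla_yL=\nabla_yF-\sum_i\lambda_i\nabla^2_{yy}g_i .$$
By A3 and concavity,
$$d^TQ(x,y,\lambda)d\ge\alpha\|d\|^2\qquad(x\in X,\ y\in C(x),\ \lambda\ge0). \tag{3}$$

**Lemma 1.** *There is $\delta>0$ such that for each $x\in X$ some $v$ satisfies $g_i(x,v)\ge\delta$ for all $i$.*

*Proof.* Fix $x\in X$. By A5, some $d$ has $\nabla_yg_i(x,\bar y(x))^Td=1$ for all active $i$. Then $g(x,\bar y(x)+td)>0$ for small $t>0$. Hence the nested open sets $\{x:\min_i g_i(x,v)>\delta\text{ for some }v\}$, $\delta>0$, cover $X$. By compactness one of them contains $X$. □

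## 3. The smoothed problems

For $\mu\in\mathbb R$, the smoothing function used in [4] (see also [10]) is
$$\phi_\mu(a,b):=r_\mu(a,b)-(a+b),\qquad r_\mu(a,b):=\sqrt{(a-b)^2+4\mu^2}.$$
Squaring shows that $\phi_\mu(a,b)=0$ if and only if $a,b\ge0$ and $ab=\mu^2$. With $w=(x,y,z,\lambda)\in\mathbb R^{n+m+2l}$, put
$$H_\mu(w):=\big(L(x,y,\lambda),\ g(x,y)-z,\ (\phi_\mu(z_i,\lambda_i))_{i=1}^l\big)$$
and consider
$$\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad H_\mu(w)=0. \tag{P$_\mu$}$$
The constraint function is smooth for $\mu\ne0$. Problem (P$_0$) is the nonsmooth reformulation called (P) in [4]. The feasible set $\mathcal F_\mu$ of (P$_\mu$) is described by
$$x\in X,\quad L(x,y,\lambda)=0,\quad z=g(x,y)\ge0,\quad\lambda\ge0,\quad z_i\lambda_i=\mu^2\ \ (i=1,\dots,l).$$
In particular, $\lambda^Tg(x,y)=l\mu^2$ on $\mathcal F_\mu$.

We come to the basic inequality. Let $x\in X$, $y,v\in C(x)$ and $\lambda\ge0$. The function $\lambda^Tg(x,\cdot)$ is concave and has gradient $F-L$, so
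$$\lambda^Tg(x,v)\le\lambda^Tg(x,y)+\big(F(x,y)-L(x,y,\lambda)\big)^T(v-y). \tag{4}$$
Let $\Delta$ be the diameter of $B$, and let $K$ bound $\|F\|$ on $X\times B$. Taking $v$ from Lemma 1 gives
$$\delta\|\lambda\|_1\le\lambda^Tg(x,y)+\Delta\big(K+\|L(x,y,\lambda)\|\big). \tag{5}$$

**Proposition 1.**

(a) *For each $\tilde\mu\ge0$, the set $\{(\mu,w):|\mu|\le\tilde\mu,\ w\in\mathcal F_\mu\}$ is compact.*

(b) *If $w\in\mathcal F_\mu$, then $\|y-\bar y(x)\|\le\sqrt{l/\alpha}\,|\mu|$.*

(c) *For each $\mu$ and each $x\in X$, some point of $\mathcal F_\mu$ has first component $x$.*

*Proof.* (a) The set is closed by continuity. On it $x\in X$ and $y\in B$, so $z=g(x,y)$ is bounded. By (5), $\delta\|\lambda\|_1\le l\tilde\mu^2+\Delta K$.

(b) With $v=\bar y(x)$, inequality (4) gives $0\le l\mu^2+F(x,y)^T(v-y)$. Add $0\le F(x,v)^T(y-v)$ and use (2) to obtain $\alpha\|y-v\|^2\le l\mu^2$.

(c) Let $\mu\neq0$. On the open set $U:=\{y:g(x,y)>0\}$, which is nonempty by Lemma 1, define
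$$\lambda_i(y):=\mu^2/g_i(x,y),\qquad R(y):=L(x,y,\lambda(y)).$$
By (5),
$$\delta\mu^2/g_i(x,y)\le l\mu^2+\Delta(K+\|R(y)\|)\qquad(i=1,\dots,l).$$
So each sublevel set of $\|R\|$ lies in a compact subset $\{y:\min_ig_i(x,y)\ge\gamma\}$ of $U$, with $\gamma>0$. Therefore $\|R\|^2$ attains its minimum at some $y\in U$, and there $\nabla R(y)R(y)=0$. But
$$\nabla R=Q+\sum_i\frac{\mu^2}{g_i^2}\,\nabla_yg_i\nabla_yg_i^T$$
is positive definite by (3). Hence $R(y)=0$, that is, $(x,y,g(x,y),\lambda(y))\in\mathcal F_\mu$.

For $\mu=0$, take a limit point of these solutions as $\mu\to0$, using (a). □

By (a) and (c), every (P$_\mu$) has a global solution. By (b) and (c), the projection of $\mathcal F_0$ onto the $(x,y)$ variables is exactly the feasible set of (1). So the global solutions of (1) are the projections of those of (P$_0$).

## 4. Optimality conditions

We first write the stationarity conditions of [4] in a form that covers all $\mu$ at once. The symbol $\partial$ denotes Clarke's generalized gradient. For all $\mu,a,b$,
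$$\partial\phi_\mu(a,b)=\{(\xi-1,\,-\xi-1):\ |\xi|\le1,\ \ \xi\,r_\mu(a,b)=a-b\}.$$
If $r_\mu(a,b)>0$, this is ordinary differentiation. Otherwise $\mu=0$ and $a=b$, and it is the subdifferential of $|a-b|-(a+b)$. Accordingly, let
$$\Xi_\mu(w):=\{\xi\in[-1,1]^l:\ \xi_i\,r_\mu(z_i,\lambda_i)=z_i-\lambda_i\ \text{ for all } i\}.$$
The relation $\xi\in\Xi_\mu(w)$ is closed in $(\mu,w,\xi)$. For $\mu\neq0$ it determines $\xi$ uniquely.

Let $J(w,\xi)$ be the matrix whose columns are the gradients in $w$ of the components of $H_\mu$, where the gradient of $\phi_\mu(z_i,\lambda_i)$ is the one given by $\xi_i$. This matrix is continuous in $(w,\xi)$ and does not involve $\mu$. Its last $m+2l$ rows form a square matrix $N(w,\xi)$. For $u=(\theta,\rho,\sigma)\in\mathbb R^{m+l+l}$,
$$N(w,\xi)u=\begin{pmatrix}Q\theta+\nabla_yg\,\rho\\ \big((\xi_i-1)\sigma_i-\rho_i\big)_{i=1}^l\\ \big(-\nabla_yg_i^T\theta-(1+\xi_i)\sigma_i\big)_{i=1}^l\end{pmatrix}. \tag{6}$$

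Write $d(\cdot\,|\,\cdot)$ for Euclidean distance, and put $D(w):=d(w\,|\,X\times\mathbb R^{m+2l})$. This function is 1-Lipschitz and depends on $x$ only. Hence $\partial D$ has closed graph, and its elements have norm at most 1 and zero $(y,z,\lambda)$-part [3, Section 2.1].

Fix $\tilde\mu$ and consider $|\mu|\le\tilde\mu$. As in [4, proof of Theorem 4], one constant $M$ serves for all these $\mu$. We take it larger than a common Lipschitz constant of the maps $(f,H_\mu)$ on an open ball containing all the sets $\mathcal F_\mu$. This is possible by Proposition 1(a), since the partial derivatives of $\phi_\mu$ are bounded by 2.

A point $w\in\mathcal F_\mu$ is *stationary* for (P$_\mu$) if
$$\eta\nabla f+J(w,\xi)u+M\|(\eta,u)\|\,s=0 \tag{7}$$
for some $(\eta,u)\ne0$ with $\eta\ge0$, some $\xi\in\Xi_\mu(w)$ and some $s\in\partial D(w)$. Here $\nabla f$ is taken with respect to $w$. The point is a *KKT point* if (7) holds with $\eta=1$. These are conditions (11) and (12) of [4]. Following [4], we call $(x,y)$ a *strong C-stationary* (SCS) point of (1) if it extends to a KKT point of (P$_0$).

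Clarke's multiplier rule [3, Theorem 6.1.1] says that local minimizers of (P$_\mu$) are stationary. We use it only to know that stationary points exist. The arguments below hold for any fixed $M\geq 0$.

**Lemma 2.** *If $w\in\mathcal F_\mu$ and $\xi\in\Xi_\mu(w)$, then $N(w,\xi)$ is nonsingular.*

*Proof.* Let $N(w,\xi)u=0$. Multiply the first block of (6) by $\theta^T$ and substitute the other two:
$$0=\theta^TQ\theta+\sum_i(1-\xi_i^2)\sigma_i^2 .$$
By (3), $\theta=0$. The three blocks now give $(1+\xi_i)\sigma_i=0$, $\rho=-2\sigma$ and $\nabla_yg\,\sigma=0$.

If $\sigma_i\ne0$, then $\xi_i=-1$. Since $r_\mu(z_i,\lambda_i)=z_i+\lambda_i$ on $\mathcal F_\mu$, this forces $g_i(x,y)=z_i=0$, and so $\mu=0$. Then $y=\bar y(x)$ by Proposition 1(b). Thus, if $\sigma\neq0$, the equation $\nabla_yg\,\sigma=0$ is a nontrivial relation among the active gradients, contrary to A5. Hence $u=0$. □

**Theorem 1.** *Under A1–A5, every stationary point of (P$_\mu$) is a KKT point.*

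*Proof.* If $\eta=0$, the last $m+2l$ rows of (7) read $N(w,\xi)u=0$, so $(\eta,u)=0$. Hence $\eta>0$, and we divide (7) by $\eta$. □

For $\mu\ne0$ and $\epsilon\ge0$, call $(w,u,s)$ an *$\epsilon$-KKT triple* of (P$_\mu$) if, with $\xi$ the element of $\Xi_\mu(w)$,
$$\big\|\nabla f+J(w,\xi)u+M\|(1,u)\|s\big\|\le\epsilon,\qquad d(w\,|\,\mathcal F_\mu)\le\epsilon,\qquad d(s\,|\,\partial D(w))\le\epsilon. \tag{8}$$
These are the three tests in Step 1 of Algorithm AS in [4].

**Proposition 2.** *Let $0<|\mu^k|\le\tilde\mu$, $\mu^k\to0$ and $\epsilon^k\to0$. Let $(w^k,u^k,s^k)$ be an $\epsilon^k$-KKT triple of (P$_{\mu^k}$). Then $\{w^k\}$ and $\{u^k\}$ are bounded, and every limit point of $\{w^k\}$ is a KKT point of (P$_0$).*

*Proof.* By (8) and Proposition 1(a), $\{w^k\}$ is bounded and its limit points lie in $\mathcal F_0$. The sequences $\{\xi^k\}$ and $\{s^k\}$ are bounded too.

Consider any subsequence along which $(w^k,\xi^k,s^k)\to(w^*,\xi^*,s^*)$. By closedness, $\xi^*\in\Xi_0(w^*)$ and $s^*\in\partial D(w^*)$. By Lemma 2 and continuity, there is $c>0$ such that $\|N(w^k,\xi^k)u^k\|\ge c\|u^k\|$ for large $k$ in the subsequence. The $(y,z,\lambda)$-part of $s^k$ has norm at most $\epsilon^k$. So the last $m+2l$ rows of the first condition in (8) give
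$$c\|u^k\|\le\|\nabla f(x^k,y^k)\|+\epsilon^k+M\epsilon^k(1+\|u^k\|).$$
As $\epsilon^k\to0$, the vectors $u^k$ are bounded along the subsequence. If $u^*$ is one of their limit points, passing to the limit in (8) gives (7) at $(w^*,\xi^*,u^*,s^*)$ with $\eta=1$.

Every subsequence contains one of the kind just considered, so both assertions follow. □

## 5. Algorithms

The three algorithms of [4] take nonzero numbers $\mu^k\to0$ and differ in how (P$_{\mu^k}$) is solved. We put $\tilde\mu:=\sup_k|\mu^k|$. Each (P$_{\mu^k}$) has a global solution, which is stationary and hence a KKT point by Theorem 1. So every step below can be carried out.

**Algorithm G.** For $k=1,2,\dots$, let $w^k$ be a global solution of (P$_{\mu^k}$).

**Theorem 2** ([4, Theorem 3]). *Under A1–A5, the iterates of Algorithm G lie in a compact set. Each limit point $w^*$ is a global solution of (P$_0$), so $(x^*,y^*)$ is a global solution of (1).*

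*Proof.* By Proposition 1(a), the iterates are bounded and $w^*\in\mathcal F_0$. Fix $x\in X$. By Proposition 1(c), $\mathcal F_{\mu^k}$ contains a point whose first two components are $(x,v^k)$. By Proposition 1(b), $v^k\to\bar y(x)$. Taking limits in $f(x^k,y^k)\le f(x,v^k)$ along a subsequence with $w^k\to w^*$ gives $f(x^*,y^*)\le f(x,\bar y(x))$. □

**Algorithm S.** For $k=1,2,\dots$, let $w^k$ be a stationary point of (P$_{\mu^k}$).

**Theorem 3** ([4, Theorem 4 and Corollary 3]). *Under A1–A5, the iterates of Algorithm S lie in a compact set and their KKT multipliers are bounded. For each limit point $w^*$, the pair $(x^*,y^*)$ is an SCS point of (1).*

*Proof.* By Theorem 1, each $w^k$ is a KKT point. Apply Proposition 2 with $\epsilon^k=0$. □

**Algorithm AS.** Choose $T\ge0$ and nonnegative numbers $\epsilon^k\to0$. For $k=1,2,\dots$:

*Step 1.* Compute an $\epsilon^k$-KKT triple $(w^k,u^k,s^k)$ of (P$_{\mu^k}$).

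*Step 2.* Stop if $\max\{(\mu^k)^2,\ \epsilon^k,\ d(w^k\,|\,\mathcal F_0)\}\le T$.

In the terminology of [4], $(x^k,y^k)$ is a *$T$-approximate SCS point* when the test in Step 2 is passed.

**Theorem 4** ([4, Theorem 5]). *Under A1–A5, the iterates of Algorithm AS lie in a compact set. If $T>0$, the algorithm stops after finitely many steps at a $T$-approximate SCS point. If $T=0$, then $(x^*,y^*)$ is an SCS point of (1) for each limit point $w^*$.*

*Proof.* If the algorithm stops, there are finitely many iterates, and $T>0$ because $\mu^k\neq0$. Suppose it does not stop. By Proposition 2, $\{w^k\}$ is bounded and its limit points are KKT points of (P$_0$). In particular they lie in $\mathcal F_0$, so $d(w^k\,|\,\mathcal F_0)\to0$. All three quantities in Step 2 then tend to zero while the test always fails, so $T=0$. □

## 6. Conclusions

Under A1–A5, the convergence theorems of [4] follow from the concavity inequality (4) and the invertibility of the matrix (6). The original proof also uses uniqueness and continuous dependence of the smoothed lower-level solution, regularity of $H_\mu$, and generalized Jacobians. None of these is needed here.

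The proof also shows where linear independence matters. Proposition 1 and Theorem 2 use A5 only through Lemma 1. They therefore remain true if A5 is replaced by the Slater condition that, for each $x\in X$, some $v$ has $g(x,v)>0$. The full strength of A5 is used once, at the end of the proof of Lemma 2.
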